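# Planar Tensor Networks Generate All 3D Rotational Invariants and Equivariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotational invariants of three-dimensional tensors are generated by connected tensor networks with at most one Levi-Civita tensor. We prove that these networks can also be required to be planar, for Cartesian and spherical inputs of any rank and with no increase in degree. The same holds for equivariant maps. For orthogonal invariants in dimension $d$, planar networks suffice exactly when $d\le 3$. We then ask when the generators span linearly, so that the nonlinear function usually applied to them can be dropped. For spherical inputs this happens exactly when every input has type at least 3. Finally, we show that contractions of adjacent indices, together with cyclic shifts and reversals, reproduce everything that Clebsch–Gordan products compute.

## 1 Introduction

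Rotation-equivariant models of molecules and materials are assembled from tensor contractions. Zhang, Wang, Zhang, Dong and He [1] organize these contractions graphically. Their *tensor network generators* $g_1,g_2,\dots$ are the connected diagrams made from copies of the inputs and at most one Levi-Civita tensor $\epsilon$. They show that continuous invariant and equivariant functions are approximated by
$$
q(g_1,\dots,g_k)\qquad\text{and}\qquad \sum_j q_j(g_1,\dots,g_k)\,t_j. \tag{1}
$$
Here $q$ and $q_j$ are ordinary polynomials, and $t_j$ is a generator from which an output node has been removed.

The graph of a generator is otherwise arbitrary. A crossing of two edges can always be removed by the identity
$$
\delta_{ac}\delta_{bd}=\delta_{ad}\delta_{bc}+\epsilon_{abe}\epsilon_{ecd}, \tag{2}
$$
but this costs two new copies of $\epsilon$. The reduction to a single $\epsilon$ in [1] goes the other way: it expands pairs of $\epsilon$ into products of $\delta$, and so creates crossings. Can we have no crossings and at most one $\epsilon$ at the same time? And is the outer function $q$ needed at all?

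We answer both questions. Our contributions are as follows.

1. Planar networks with at most one $\epsilon$ span all $SO(3)$ invariant and equivariant polynomials, in every multidegree (Theorem 3.1 and Corollary 4.1).
2. This is a low-dimensional phenomenon. It fails for $O(d)$ whenever $d\ge4$ (Proposition 3.4).
3. For spherical inputs, $q$ can be taken affine if and only if all types are at least 3 (Theorem 5.2). If vectors and matrices are also present, one input of type at least 3 still makes linear models universal away from an explicit degenerate set (Proposition 5.3).
4. Clebsch–Gordan products with cutoff $L\ge2$ can be replaced by crossing-free operations on Cartesian tensors of rank at most $L+1$ (Proposition 6.1).

## 2 Preliminaries

### 2.1 Tensor networks

Each input $\boldsymbol x_1,\dots,\boldsymbol x_n$ is a Cartesian tensor in $(\mathbb R^3)^{\otimes r_i}$ or a spherical tensor in the irreducible representation $V_{l_i}$. Let $P_l:(\mathbb R^3)^{\otimes l}\to V_l$ be the equivariant projection. We use it to identify a spherical input with a symmetric traceless tensor of rank $r_i=l_i$.

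A *network* is a multigraph whose nodes are copies of the inputs or of $\epsilon$, and whose edges are contractions of pairs of indices. It is *closed* if it has no open legs. Its *multidegree* $\mathbf k=(k_1,\dots,k_n)$ counts the copies of each input, and we put $|\mathbf k|=\sum_i k_ir_i$. A *generator* is a connected closed network with at most one $\epsilon$. The empty network has value 1.

A closed network is *planar* if its multigraph is planar, with $\epsilon$ counted as a node. The cyclic order of the indices around a node is not prescribed. For spherical inputs and for $\epsilon$, this order affects at most a sign. For Cartesian inputs the freedom is already needed for the linear invariant $x_{abab}$.

### 2.2 Covariants

A *covariant of type $j$* is an $SO(3)$ equivariant polynomial map into $V_j$ that is homogeneous of some multidegree $\mathbf k$. We distinguish three kinds and assign a *rank* $m$ to each.

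| Kind | Condition | Rank $m$ |
|---|---|---|
| true | $\lvert\mathbf k\rvert\equiv j \pmod 2$ | $j$ |
| pseudo | $\lvert\mathbf k\rvert\not\equiv j \pmod 2$ and $j\ge1$ | $j+1$ |
| pseudoscalar | $\lvert\mathbf k\rvert$ odd and $j=0$ | $3$ |

In each case $m\equiv|\mathbf k|\pmod 2$.

### 2.3 Classical results

We use three standard facts.

- **First fundamental theorem** [2]. An $SO(3)$ invariant tensor of even rank is a linear combination of products of $\delta$. The $O(d)$ invariant polynomials of tensors over $\mathbb R^d$ are spanned by closed networks without $\epsilon$.
- **Clebsch–Gordan rule.** A nonzero equivariant bilinear map $V_{j_1}\times V_{j_2}\to V_j$ exists exactly when $|j_1-j_2|\le j\le j_1+j_2$. It is unique up to scale, and we write it as $[\cdot,\cdot]_j$.
- **Approximation** [1, Propositions 3.6 and 4.2]. On compact sets, continuous invariant and equivariant maps are uniform limits of invariant and equivariant polynomials.

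## 3 Planar tensor network generators

### 3.1 Invariant polynomials

**Theorem 3.1.** *For any Cartesian or spherical inputs, every $SO(3)$ invariant polynomial of multidegree $\mathbf k$ is a linear combination of planar closed networks of multidegree $\mathbf k$. These networks contain no $\epsilon$ if $|\mathbf k|$ is even, and exactly one if $|\mathbf k|$ is odd. In particular, the planar generators generate the algebra of invariants.*

We prove a stronger statement about networks with open legs. Consider three operations on Cartesian tensors: the *cyclic shift* of the indices, the *reversal* of their order, and the *adjacent contraction*
$$
(S\circ_sT)_{a_1\dots a_p\,b_1\dots b_{p'}}=S_{a_1\dots a_p\,i_1\dots i_s}\,T_{i_s\dots i_1\,b_1\dots b_{p'}},\qquad s\ge0.
$$
Start from the scalar 1 and from single inputs, with some index pairs traced and the remaining indices in any order. Anything obtained from these by the three operations and by linear combinations is called a *planar feature*.

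A planar feature is a linear combination of $\epsilon$-free networks drawn in a disc without crossings, with the open legs meeting the boundary in order. Indeed, the three operations rotate a disc, reflect a disc, and glue two discs along an arc.

**Proposition 3.2.** *Let $C$ be a covariant of type $j$ and rank $m$. There is a planar feature $N$ of rank $m$ and of the same multidegree such that*
$$
C=P_jN,\qquad C=P_j\big(\epsilon_{a i_1i_2}N_{i_1i_2\dots i_{j+1}}\big),\qquad\text{or}\qquad C=\epsilon_{abc}N_{abc}, \tag{3}
$$
*according as $C$ is true, pseudo or pseudoscalar.*

Both results are proved in Appendix A. The difficulty lies in the pseudo covariants, each of which would ordinarily contribute an $\epsilon$. We store such a covariant in a tensor with one extra index instead. The ways of doing so correspond to vectors $(c_1,\dots,c_{j+1})$ with zero sum, with one entry on each leg.

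Our operations can only rotate and reflect this vector, but that is enough to isolate its first Fourier mode. We show that this mode suffices to realize every Clebsch–Gordan product and to pass the first mode on to the result.

Invariant polynomials separate the orbits of a compact group, and a nonzero homogeneous $O(3)$ invariant has $|\mathbf k|$ even. This gives the following consequence.

**Corollary 3.3.** *Two tuples of real tensors over $\mathbb R^3$ differ by a rotation if and only if all planar generators agree on them. They differ by an element of $O(3)$ if and only if all $\epsilon$-free planar generators agree on them.*

### 3.2 Other dimensions and smaller graph classes

**Proposition 3.4.** *Planar $\epsilon$-free networks span the $O(d)$ invariant polynomials of every tuple of Cartesian tensors over $\mathbb R^d$ if and only if $d\le3$. For $d=3$, the networks without a $K_4$ minor do not suffice.*

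The proof is in Appendix B. In particular, "planar" in Theorem 3.1 cannot be replaced by "outerplanar" or "series-parallel".

## 4 Generalization to equivariant functions

We pass to equivariant maps by the standard device used in [1, 3]. If $h$ is an equivariant polynomial, then $\langle h(\boldsymbol x),\boldsymbol y\rangle$ is an invariant that is linear in the additional input $\boldsymbol y$. Apply Theorem 3.1 and delete the node $\boldsymbol y$ from each network. For a spherical output this leaves $P_l$ on the open legs.

**Corollary 4.1.** *Every equivariant polynomial with Cartesian or spherical inputs and outputs has the form $\sum_jq_j(g_1,\dots,g_k)t_j$. Here the $g_i$ are planar generators, and each $t_j$ is obtained by deleting $\boldsymbol y$ from a planar generator that contains it once. Such maps approximate every continuous equivariant map on compact sets.*

## 5 Linear models with spherical inputs

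A product of generators is a disconnected network. To remove $q$ from (1), we need to join its components.

A *handle* in a connected planar network is a pair of non-loop edges at a node $v$ with three properties:

- the node $v$ is a spherical tensor or $\epsilon$;
- the two edges are consecutive at $v$ in some plane drawing;
- deleting both edges leaves the network connected.

**Lemma 5.1.** *Let $\Gamma_1,\Gamma_2$ be connected planar closed networks, each with a handle. Then $\Gamma_1\Gamma_2$ is a signed sum of at most 13 connected planar networks on the same nodes. Only the four edges of the handles are changed.*

The proof is in Appendix C. The simplest instance, for one input of type 3, is
$$
(x_{abc}x_{abc})^2=2\,x_{abc}x_{abd}x_{efc}x_{efd}+2\,x_{abc}x_{ade}x_{bdf}x_{cef}.
$$

**Theorem 5.2.** *For spherical inputs of types $l_1,\dots,l_n$, the following are equivalent.*

1. *Every $l_i$ is at least 3.*
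2. *Every invariant polynomial is a constant plus a linear combination of planar generators.*
3. *Every continuous invariant is, on each compact set, a uniform limit of affine functions of generators, planar or not.*

*In this case every equivariant polynomial with spherical output of type $l\ge1$ equals $\sum_jc_jt_j$, with constants $c_j$ and with $t_j$ as in Corollary 4.1.*

The proof is in Appendix D. This result also has no analogue for $O(4)$. There, connected networks are additive on sums of traceless tensors supported in two orthogonal planes, while $\|\boldsymbol x\|^4$ is not.

In applications, vectors and matrices usually accompany the inputs of higher type. Let $H$ index the spherical inputs of type at least 3, and put
$$
B_{ab}=\sum_{i\in H}(\boldsymbol x_i)_{a\,c_2\dots c_{l_i}}(\boldsymbol x_i)_{b\,c_2\dots c_{l_i}}.
$$
This matrix is positive semidefinite. It is singular exactly when all these inputs are supported in one common plane.

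**Proposition 5.3.** *Let the inputs be Cartesian or spherical tensors of positive rank, and let $K$ be a compact set on which $B$ is invertible. Then every continuous invariant is a uniform limit on $K$ of affine functions of planar generators. Every continuous equivariant map with output of positive rank is a uniform limit on $K$ of sums $\sum_jc_jt_j$ with constant coefficients.*

The proof is in Appendix E.

## 6 Planar operations for geometric graph neural networks

Tensor field networks [4] combine spherical features by Clebsch–Gordan products and discard all types above a cutoff $L$. Cartesian models such as [5] use contractions. The construction behind Proposition 3.2 converts the first kind of computation into the second.

Let $\mathcal C_L$ consist of the covariants obtained from constants and linear covariants by linear combinations and by Clebsch–Gordan products of output type at most $L$.

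**Proposition 6.1.** *Let $L\ge\max(2,r_1,\dots,r_n)$. Every $C\in\mathcal C_L$ has the form (3), where $N$ is a planar feature whose computation uses only tensors of rank at most $L+1$.*

The proof is in Appendix F. Thus the hidden layers need no full symmetrization, no removal of traces and no $\epsilon$. The tensors $P_j$ and $\epsilon$ enter only at the output.

The cyclic shift cannot be omitted. Without it, every network can be drawn with its nodes on a line and its edges above that line without crossings. Such a network is outerplanar, and outerplanar networks are incomplete by Proposition 3.4.

## 7 Related work

**Crossing-free diagrams.** Rumer, Teller and Weyl [6] gave a crossing-free basis for the invariants of spinors. For $SO(3)$, identity (2) belongs to Penrose's graphical calculus [7]; see [8] for a systematic treatment of diagrams built from cross products. These are the closest results to Theorem 3.1 that we know. They remove crossings by allowing spinor edges or arbitrarily many $\epsilon$ nodes. The induction on Clebsch–Gordan products modulo lower terms in Appendix A follows a pattern that goes back to Gordan; see [9].

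**Complete equivariant models.** Besides [1], completeness is known for linear models over all contractions, including disconnected ones [10], and over iterated Clebsch–Gordan or matrix products [11]. Allen et al. [12] enumerate connected multigraphs of traceless tensors. Liu and Kileel [13] compute minimal generators up to a given degree and apply learned functions to them. We know of no earlier result that restricts the generators to planar graphs or determines when they span linearly. The antisymmetrization identity in Appendix C is the classical one behind the second fundamental theorem [2].

**Planar indistinguishability.** In any dimension, agreement on all networks characterizes orthogonal equivalence of real tensors [14]. Planar tests are weaker in general. Homomorphism counts from planar graphs characterize quantum isomorphism [15], which does not imply isomorphism [16]. Young [14] conjectures a corresponding statement for tensor networks. Corollary 3.3 shows that no such gap occurs in dimension three when the indices of each input may be permuted.

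## 8 Conclusion and Discussion

In three dimensions, tensor network generators need neither crossings nor a second Levi-Civita tensor. From spherical type 3 on, they also span linearly. These are statements about expressivity. The expansions we construct can have many terms, and we make no claim about their cost or conditioning.

The example in Appendix B extends to show that $O(d)$ requires the graph $K_{d+2}$. It would be interesting to know which class of graphs replaces the planar ones when $d=4$. The linklessly embeddable graphs are a natural candidate.

## Appendix A. Proof of Proposition 3.2 and Theorem 3.1

### A.1 A polynomial model

We work over $\mathbb C$ until the last step. Identify $V_j$ with the polynomials of degree at most $2j$ in $z$, with the usual action of $SL_2$. The raising operator is $d/dz$, so $1$ is a highest weight vector. The group contains the element $f(z)\mapsto z^{2j}f(-1/z)$.

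Identify $\mathbb C^3$ with $V_1$ so that contraction is the symmetric form whose only nonzero values on monomials are
$$
\langle1,z^2\rangle=1,\qquad\langle z,z\rangle=-\tfrac12. \tag{4}
$$
A tensor of rank $m$ is then a polynomial $T(z_1,\dots,z_m)$ of degree at most 2 in each variable. The tensor $\delta$ is $(z_1-z_2)^2$. Up to nonzero constants, $\epsilon$ is $1\wedge z\wedge z^2$ and the cross product of $f$ and $g$ is $f'g-fg'$.

In $(\mathbb C^3)^{\otimes m}$, type $m$ occurs once, with highest weight vector $1$. The highest weight vectors of type $m-1$ are $\sum_uc_uz_u$ with $\sum_uc_u=0$. All other types are smaller.

For each kind of covariant, of type $j$ and rank $m$, we define a *readout* $R:(\mathbb C^3)^{\otimes m}\to V_j$ and equivariant *embeddings* $\iota:V_j\to(\mathbb C^3)^{\otimes m}$. In the pseudo case put $\omega=e^{2\pi i/m}$.

| Kind | $R(T)$ | $\iota(1)$ | $\iota(z^{2j})$ |
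|---|---|---|---|
| true | $T(z,\dots,z)$ | $1$ | $\prod_uz_u^2$ |
| pseudo | $\sum_{u=1}^m\omega^u(\partial_uT)(z,\dots,z)$ | $\sum_uc_uz_u$ | $-\big(\sum_uc_u/z_u\big)\prod_uz_u^2$ |
| pseudoscalar | $\frac16\epsilon_{abc}T_{abc}$ | $\epsilon$ | $\epsilon$ |

The true readout is a multiple of $P_j$. Since $\sum_u\omega^u=0$, the pseudo readout is a linear combination of the maps $T\mapsto((\partial_u-\partial_{u+1})T)(z,\dots,z)$. Up to scale, each of these takes the cross product of two adjacent legs and then applies $P_j$. Hence all the readouts are equivariant.

The pseudo embedding depends on a vector $c$ with zero sum, and we write it as $\iota_c$. It satisfies $R\iota_c=(\sum_u\omega^uc_u)\,\mathrm{id}$. We call $c$ and $\iota_c$ *admissible* if $c_u=\lambda\omega^u+\mu\omega^{-u}$ for some constants $\lambda,\mu$. The true and pseudoscalar embeddings are always admissible.

### A.2 Two lemmas

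**Lemma A.1.** *Let $C=R(N)$ be a covariant of type $j$, where $N$ is a planar feature. For every admissible $\iota$ there is a linear combination $\widetilde N$ of the images of $N$ under shifts and reversals such that $\widetilde N-\iota(C)$ has only components of type less than $j$.*

*Proof.* In the true case take $\widetilde N=N$. In the pseudoscalar case, shifts and reversal generate all permutations of three indices, so we can antisymmetrize $N$.

In the pseudo case, the shift fixes the component of type $j+1$. Write the part of $N$ of type $j$ as
$$
\sum_{a=1}^{m-1}\iota_{(\omega^{au})_u}(C_a).
$$
Applying $R$ gives $C=mC_{m-1}$. The summands belong to distinct eigenvalues of the shift, all different from 1. The projection onto an eigenspace is a polynomial in the shift, and it preserves types. We therefore obtain $\iota_{(\omega^{-u})_u}(C)$ modulo lower types. Reversal turns this into a nonzero multiple of $\iota_{(\omega^{u})_u}(C)$ modulo lower types. Now take linear combinations. ∎

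**Lemma A.2.** *Let $C_1,C_2$ be covariants of types $j_1,j_2$ and ranks $m_1,m_2$. Let $|j_1-j_2|\le j\le j_1+j_2$, and let $m$ and $R$ be the rank and readout for $[C_1,C_2]_j$. Then $s=(m_1+m_2-m)/2$ is an integer with $0\le s\le\min(m_1,m_2)$. After exchanging the factors if necessary, there are admissible embeddings $\iota_1,\iota_2$ and a constant $\kappa\ne0$ such that*
$$
R\big(\iota_1(f)\circ_s\iota_2(g)\big)=\kappa\,[f,g]_j\qquad\text{for all } f\in V_{j_1},\ g\in V_{j_2}.
$$

*Proof.* The left side is bilinear and equivariant. It therefore suffices to show that $R(T)\neq0$ for
$$
T=\iota_1(1)\circ_s\iota_2(z^{2j_2}).
$$
We evaluate $R(T)$ at $z=1$ throughout. Let $p=m_1-s$ and $p'=m_2-s$ count the free legs of the two factors, so that $p+p'=m$. Put $\Delta=j_1+j_2-j$. If $\Delta$ is odd, then $j\ge|j_1-j_2|+1$. The bounds on $s,p,p'$ stated below follow from this observation and the triangle inequalities.

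*Two choices of admissible vector.* Consider a block of $r$ consecutive legs of a pseudo factor of rank $\nu\ge2$. Let $\bar u$ be the position of leg $u$ measured from the center of the block.

- The *cosine vector* $c_u=\cos(2\pi\bar u/\nu)$ has sum $\sin(\pi r/\nu)/\sin(\pi/\nu)$ over the block. This is positive for $1\le r<\nu$.
- The *sine vector* $c_u=\sin(2\pi\bar u/\nu)$ has sum zero over the block, and hence also over its complement.

Both are admissible. For $2\le r\le\min(\nu,\nu')$ we have
$$
\sum_{u\in\text{block}}\sin\frac{2\pi\bar u}{\nu}\,\sin\frac{2\pi\bar u}{\nu'}>0, \tag{5}
$$
because $|\bar u|\le(r-1)/2$ and so both sines have the sign of $\bar u$.

*Case 1: both factors are true.* By (4), $T=W:=\prod_{u=p+1}^mz_u^2$.

- If $\Delta$ is even, the output is true, $s=\Delta/2$ and $p,p'\ge0$. Here $R(W)=1$.
- If $\Delta$ is odd, the output is pseudo, $s=(\Delta-1)/2$ and $p,p'\ge1$. Here $R(W)=2\Omega$, where $\Omega=\sum_{u=p+1}^m\omega^u$. This geometric sum is nonzero because $0<p'<m$.

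*Case 2: the first factor is pseudo and the second is true.* Let $a_1,\dots,a_p$ be the entries of $c$ on the free legs, and put $A=\sum_{u\le p}a_uz_u$. Since $\langle z,z^2\rangle=0$, we have $T=AW$.

- If $\Delta$ is odd, the output is true, $s=(\Delta+1)/2\ge1$, $p\ge1$ and $p'\ge0$. Then $R(T)=\sum a_u$, which is positive for the cosine vector on the free block.
- If $\Delta$ is even and $j\ge1$, the output is pseudo, $s=\Delta/2$, $p\ge1$ and $p'\ge0$. Then
$$
R(T)=\sum_{u\le p}\omega^ua_u+2\Omega\sum_{u\le p}a_u.
$$
For $p=1$ we have $\Omega=-\omega$, and the cosine vector on the free leg gives $R(T)=-\omega$. For $p\ge2$ take the sine vector on the free block. The second term vanishes, and (5) gives
$$
\sum_{u\le p}\omega^ua_u=i\,e^{\pi i(p+1)/m}\sum_{u\le p}\sin\frac{2\pi\bar u}{m}\,\sin\frac{2\pi\bar u}{m_1}\ne0. \tag{6}
$$
- If $j=0$, the output is a pseudoscalar, $s=j_1-1$, $p=2$ and $p'=1$. Then $T=(a_1z_1+a_2z_2)z_3^2$, so $R(T)$ is a nonzero multiple of $a_1-a_2$. The sine vector on the free block makes this nonzero.

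*Case 3: both factors are pseudo.* If $\Delta$ is even, the output is true, $s=\Delta/2+1$ and $p,p'\ge0$. If $\Delta$ is odd, the output is pseudo, $s=(\Delta+1)/2$ and $p,p'\ge1$.

Keep $A$ as above. Let $a'_u$, for $p<u\le m$, be the entries on the free legs of the second factor, and put $A'=\sum_{u>p}a'_u/z_u$. Let $\alpha_h,\alpha'_h$ be the entries on the $h$-th pair of contracted legs, and put $\tau=\sum_{h=1}^s\alpha_h\alpha'_h$. By (4),
$$
T=\big(\tfrac12\tau-AA'\big)W.
$$

- If $s\ge2$, take the sine vectors on the two contracted blocks. Then $\tau\ne0$ by (5). Both $A$ and $A'$ vanish on the diagonal, so $R$ annihilates $AA'W$. Thus $R(T)=\frac12\tau R(W)$, which is nonzero as in Case 1.
- If $s=1$ and $\Delta=0$, take the cosine vectors on the contracted legs. Then $\tau=1$ and $\sum a_u=\sum a'_u=-1$, so $R(T)=-\frac12$.
- If $s=1$ and $\Delta=1$, we may assume $p\ge p'$. For the second factor take the cosine vector on the contracted leg, so that $\sum a'_u=-1$. If $p\ge2$, take the sine vector on the free block of the first factor. Then $\tau=0$ and $A$ vanishes on the diagonal, so $R(T)=\sum_{u\le p}\omega^ua_u\ne0$ by (6). If $p=p'=1$, take the cosine vector on the contracted leg of the first factor as well. Then $T=\frac12z_2^2-z_1z_2$, $\omega=-1$ and $R(T)=1$.

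*Case 4: the second factor is a pseudoscalar.* Here $j=j_1$ and $\iota_2(1)=\epsilon$.

- If $j=0$, then either $s=0$ and $T=\epsilon$, or $s=3$ and $T=\epsilon_{abc}\epsilon_{cba}$. In both cases $R(T)\neq0$.
- If the first factor is true and $j\ge1$, the output is pseudo and $s=1$. Now $T$ is a nonzero multiple of $z_{m-1}-z_m$, so $R(T)$ is a nonzero multiple of $\omega^{m-1}-\omega^m\neq0$.
- If the first factor is pseudo, the output is true and $s=2$. Let $\alpha_1,\alpha_2$ be the entries on the contracted legs. Contraction with $\epsilon$ annihilates $1\otimes1$, and sends $z\otimes1$ and $1\otimes z$ to opposite nonzero constants. So $R(T)$ is a nonzero multiple of $\alpha_1-\alpha_2$. The sine vector on the contracted block makes this nonzero.

Up to exchanging the factors, these cases are exhaustive. ∎

### A.3 The induction

Call a covariant $C$ *good* if $C=R(N)$ for a planar feature $N$ of the same multidegree. For a fixed type and multidegree, the good covariants form a linear space. We show by induction on the total degree that all covariants are good. Degree 0 is clear.

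*Degree 1.* Let $C$ be linear in an input of rank $r$. If the input is spherical, extend $C$ to all tensors of rank $r$ through $P_r$. Choose an embedding with $R\iota=\mathrm{id}$. Then $\iota\circ C$ is an invariant tensor of even rank $r+m$, so it is a linear combination of products of $\delta$.

Any term in which a $\delta$ joins two output indices is annihilated by $R$. This is because $(z_u-z_v)^2$ is symmetric and vanishes to second order on the diagonal. Each remaining term traces some index pairs of the input and permutes the others, so it is a planar feature.

*Degree at least 2.* Split the multidegree as $\mathbf k=\mathbf k_1+\mathbf k_2$, with both parts nonzero. Multiplication maps the tensor product of the polynomial spaces of multidegrees $\mathbf k_1$ and $\mathbf k_2$ onto that of multidegree $\mathbf k$. By complete reducibility, every covariant of type $j$ and multidegree $\mathbf k$ is therefore a sum of products $[C_1,C_2]_j$, where $C_i$ has multidegree $\mathbf k_i$ and some type $j_i$.

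We treat these products by a second induction, on $j_1+j_2$. Both $C_i$ are good, since they have smaller degree. Choose $s,\iota_1,\iota_2$ by Lemma A.2. Lemma A.1 provides planar features $\widetilde N_i$ that equal $\iota_i(C_i)$ modulo types below $j_i$. Expanding bilinearly and using the Clebsch–Gordan rule gives
$$
R\big(\widetilde N_1\circ_s\widetilde N_2\big)=\kappa\,[C_1,C_2]_j+\sum\kappa'\,[C'_1,C'_2]_j,\qquad\kappa\ne0. \tag{7}
$$
In the last sum, $C'_i$ is an irreducible component of $\widetilde N_i$, and hence a covariant of multidegree $\mathbf k_i$. The types of $C'_1$ and $C'_2$ add up to less than $j_1+j_2$. These terms are good by the second induction, and the left side is good by construction. Hence $[C_1,C_2]_j$ is good.

*Conclusion.* By Section A.1, the pseudo readout is a linear combination of shifts followed by the middle map in (3). The other two readouts are multiples of the outer maps in (3). This proves (3) with complex coefficients. The networks and the maps in (3) are real, so taking real parts proves Proposition 3.2.

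For Theorem 3.1 take $j=0$. If $|\mathbf k|$ is even, $N$ is a combination of closed planar networks without $\epsilon$. If $|\mathbf k|$ is odd, join the three legs of each disc to one $\epsilon$ node placed outside it. ∎

## Appendix B. Proof of Proposition 3.4

By Theorem 3.1, every closed $\epsilon$-free network over $\mathbb R^3$ is a combination of planar $\epsilon$-free networks. Restricting this identity to tensors supported on a coordinate subspace proves it for $d<3$. The first fundamental theorem now settles $d\le3$.

Let $d\ge4$. Take five inputs $\boldsymbol x_0,\dots,\boldsymbol x_4$ of rank 4, and let $f$ be their contraction along $K_5$. If $f$ were a combination of planar networks, homogeneity would let us keep only those that use each input once.

Specialize $\boldsymbol x_0$ to the volume form of $\mathbb R^4\subseteq\mathbb R^d$, and set $\boldsymbol x_i=\boldsymbol p_i^{\otimes4}$ with $\boldsymbol p_i\in\mathbb R^4$ for $1\le i\le 4$. A network then vanishes unless the legs of $\boldsymbol x_0$ go to the four other nodes, one to each. In that case its value is
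$$
\pm\det(\boldsymbol p_1,\dots,\boldsymbol p_4)\prod_{1\le i\le j\le4}(\boldsymbol p_i\cdot\boldsymbol p_j)^{m_{ij}},
$$
where $m_{ij}$ counts the edges between nodes $i$ and $j$.

The ten inner products are algebraically independent, so distinct monomials in them are linearly independent. The monomial of $f$ is $\prod_{i<j}\boldsymbol p_i\cdot\boldsymbol p_j$. It arises only from networks whose graph is $K_5$, which is not planar. This is a contradiction.

The same argument with four inputs of rank 3 over $\mathbb R^3$ shows that the graph $K_4$ is needed there. No network with one $\epsilon$ can contribute, since $|\mathbf k|=12$ is even. ∎

## Appendix C. Proof of Lemma 5.1

Orient the handle of $\Gamma_1$ as $e_1:a\to v$ and $e_2:v\to b$. Orient that of $\Gamma_2$ as $e_3:c\to w$ and $e_4:w\to d$. We allow $a=b$ and $c=d$.

For $\sigma\in S_4$, let $\Gamma_\sigma$ be obtained by cutting these four edges and joining the tail of $e_i$ to the head of $e_{\sigma(i)}$. Antisymmetrizing four indices in dimension three gives zero, so
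$$
\sum_{\sigma\in S_4}\operatorname{sgn}(\sigma)\,\Gamma_\sigma=0.
$$
The ten permutations with $\sigma(2)=1$ or $\sigma(4)=3$ create a loop at a traceless node, and their terms vanish. The identity gives $\Gamma_1\Gamma_2$. None of the other 13 permutations preserves $\{1,2\}$. Each of them therefore joins the connected graphs $\Gamma_1-e_1-e_2$ and $\Gamma_2-e_3-e_4$, and gives a connected network.

It remains to prove planarity. Draw $\Gamma_1$ on a sphere with $e_1,e_2$ consecutive at $v$. Remove a thin disc that crosses these two edges near $v$ and meets nothing else. This leaves a drawing in a disc, with four half-edges running from $a,v,v,b$ to the boundary.

Add an auxiliary vertex $v'$ outside this disc, join it to $v$ by one edge, and move the two half-edges from $v$ to $v'$. Now only three edges leave the disc. Treat $\Gamma_2$ in the same way, with a vertex $w'$, and reconnect the half-edges according to $\sigma$.

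Shrinking both discs to points gives a multigraph on four vertices, which is planar. Each shrunken disc has degree three, and the two cyclic orders of three half-edges are mirror images. We can therefore put each disc, or its mirror image, back into a plane drawing. Contracting $vv'$ and $ww'$ gives a plane drawing of $\Gamma_\sigma$. ∎

## Appendix D. Proof of Theorem 5.2

**(1) implies (2) and the equivariant statement.** By Theorem 3.1, it suffices to consider one nonempty planar closed network with at most one $\epsilon$ and at most one spherical output node $\boldsymbol y$. All its nodes are traceless, so we may assume that it has no loops. Each component then has at least two nodes.

In each component choose a spanning tree and a leaf $v\ne\boldsymbol y$ of that tree. The node $v$ has degree at least 3 and meets exactly one tree edge. In any plane drawing, two of its other edges are consecutive, and they form a handle.

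Lemma 5.1 now reduces the number of components by one. Induction finishes the proof, and expresses a network with $k$ components through at most $13^{k-1}$ planar generators.

**(2) implies (3).** This is polynomial approximation.

**(3) implies (1).** Suppose that some input $\boldsymbol x$ has type at most 2, and set all the other inputs to zero.

For type 0, affine functions of generators are affine in $\boldsymbol x$. For type 1, they are affine in $\boldsymbol x\cdot\boldsymbol x$. Neither family approximates $\|\boldsymbol x\|^4$ on the unit ball.

For type 2, parity excludes $\epsilon$, so the generators are the traces $\operatorname{tr}\boldsymbol x^k$. Regard an affine function $f$ of these traces as a function of the eigenvalues. Then
$$
f(1,1,-2)+f(-1,-1,2)+f(0,0,0)=2f(1,-1,0)+f(2,-2,0),
$$
because the same nine eigenvalues occur on both sides. This relation passes to limits. For $f=(\operatorname{tr}\boldsymbol x^3)^2$ it would read $72=0$. ∎

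## Appendix E. Proof of Proposition 5.3

Define
$$
M_{ab}=\sum_{i\in H}(\boldsymbol x_i)_{a\,c\,d_3\dots d_{l_i}}\,B_{cc'}\,(\boldsymbol x_i)_{b\,c'd_3\dots d_{l_i}}.
$$
This matrix is symmetric and satisfies $M\succeq\lambda_{\min}(B)\,B$. On $K$ its spectrum therefore lies in a compact interval $J\subset(0,\infty)$. Choose polynomials $\phi_\nu(\lambda)$ that converge uniformly to $\lambda^{-2}$ on $J$. Then $M^2\phi_\nu(M)$ converges to the identity matrix uniformly on $K$.

Each term of $M$ is a cycle of four nodes, with some edges repeated and with its open legs on two adjacent nodes. Inserting such a cycle into an edge preserves planarity.

The two nodes that come from $B$ are joined by at least two parallel edges. Two parallel edges can be drawn consecutively, and deleting them leaves the four nodes connected. So every intact copy of such a cycle provides a handle.

By polynomial approximation and Theorem 3.1, it suffices to approximate one nonempty planar closed network with at most one $\epsilon$ and at most one output node $\boldsymbol y$. All ranks are positive, so every component has an edge. Insert $M^2\phi_\nu(M)$ into one edge of each component. The results converge to the original network, uniformly for $\boldsymbol x\in K$ and $\|\boldsymbol y\|\le1$.

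Expand each result into networks. Every component of every term contains at least two copies of the cycle. Merging two components by Lemma 5.1 uses one copy from each, and leaves at least two intact in the merged component. Repeating this step gives a linear combination of planar generators. ∎

## Appendix F. Proof of Proposition 6.1

Repeat the induction of Section A.3 within $\mathcal C_L$, with two additional requirements on the feature $N$ that represents a covariant of type $j$:

- its computation uses only ranks at most $L+1$;
- all its components of type at most $j$ belong to $\mathcal C_L$.

Both requirements hold in degrees 0 and 1, and both are preserved by linear combinations.

An element of $\mathcal C_L$ of higher degree is a combination of products $[C_1,C_2]_j$, with $C_1,C_2\in\mathcal C_L$ of smaller degree. The features $\widetilde N_i$ of Lemma A.1 have no components of type above $j_i$. They are equivariant linear images of the features representing $C_i$, so all their components lie in $\mathcal C_L$.

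Hence the factors $C'_i$ in (7) lie in $\mathcal C_L$, and so does every component of $\widetilde N_1\circ_s\widetilde N_2$ of type at most $L$. This contraction has rank $m\le\max(j+1,3)\le L+1$. The induction therefore goes through, and taking real parts does not change any rank. ∎
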